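\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hk}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Rnys}{R^{nys}_{C_n,\ell}}

\title{Same Gain, Less Pain:\\ An Elementary Analysis of Nystr\"om Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

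\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sterge, Sriperumbudur, Rosasco and Rudi on the reconstruction error of Nystr\"om kernel principal component analysis, for both uniform and approximate leverage score subsampling. The original proof imports three operator norm estimates, each derived from a noncommutative Bernstein inequality. Ours needs none of them. Subsampling is handled by the Cauchy--Schwarz and Markov inequalities, one point at a time. The passage from the sample to the population uses only the classical Bernstein inequality for vectors, whose short proof is included. The argument gives smaller constants under weaker hypotheses, and an oracle inequality as a by-product.
\end{abstract}

\section{Introduction}\label{Sec:intro}

Kernel principal component analysis (KPCA) \citep{Scholkopf-98} diagonalizes an $n\times n$ Gram matrix, which is expensive for a large sample. The Nystr\"om method \citep{Williams-01} looks for the principal components in the span of only $m$ subsampled points and lowers the cost to $O(nm^2)$. The main theorem of \citet[Theorem 4.1]{Sterge-19} says how large $m$ should be for the resulting algorithm, NY-KPCA, to obey the same reconstruction error bound as KPCA on the full sample, up to constants.

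Their proof factors the error into operator norms and controls these by an eigenvalue perturbation bound and three imported results: Lemma 3.6 of \citet{Rudi-13} and Lemmas 6 and 7 of \citet{Rudi-15}. Most of the difficulty lies in these lemmas. They apply a dimension-free noncommutative Bernstein inequality \citep[see][]{Tropp-15} to the full sample, to a uniform subsample and to a weighted subsample, respectively. The later treatment of centered NY-KPCA with uniform subsampling by \citet{Sterge-22} also relies on operator concentration. Even for KPCA without subsampling, \citet{Rudi-13} observe that the classical Bernstein inequality in Hilbert space would simplify their analysis but give worse rates.

In this paper, we prove the whole theorem without any concentration in operator norm. The proof has three steps.
\begin{enumerate}
\item NY-KPCA minimizes an empirical error. By the triangle inequality, it suffices to bound the Hilbert--Schmidt distance between the \emph{square roots} of the population and empirical covariance operators, and the error of projecting onto the span of the subsample.
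\item A scalar inequality bounds the first quantity by two sample averages. For these, the classical Bernstein inequality gives the right rate (Lemma~\ref{lem:root}).
\item The second quantity decreases geometrically in expectation as points are added, until it reaches the desired level. This follows from one use of the Cauchy--Schwarz inequality, which covers both sampling schemes (Lemma~\ref{lem:span}).
\end{enumerate}

Several of the ingredients have a history. PCA is analyzed as empirical risk minimization by \citet{Shawe-Taylor-05} and \citet{Blanchard-07}. Comparing two reconstruction errors over all projections at once is the idea behind projection-cost preservation \citep{Cohen-17}. It is also used by \citet{Hayakawa-23}, who bound unsquared distances in expectation and split the Nystr\"om error into a residual and a spectral tail, as we do in the first step. The second step uses the expansion in two eigenbases familiar from \citet{Hoffman-53} and from Lipschitz estimates in Hilbert--Schmidt norm \citep{Kittaneh-85}. Applying the vector Bernstein inequality to a weighted covariance is standard in kernel regression \citep{Caponnetto-07,Lin-17}. Following the residual from one draw to the next is the usual way to study \emph{adaptive} sampling \citep{Deshpande-06,Chen-25}, whereas our sampling distribution is fixed. The passage from expected decrease to a tail bound is the multiplicative drift argument of \citet{Doerr-10}. Our contribution consists of the inequalities \eqref{eq:reduce} and \eqref{eq:step}, which we have not seen used for this purpose, and the proof built on them.

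Sections~\ref{Sec:notation} and \ref{Sec:setting} fix the notation and describe the algorithm. Section~\ref{Sec:results} states the results and Section~\ref{Sec:proofs} proves them. The appendix reproduces Pinelis' proof of the vector Bernstein inequality, so that only textbook facts are taken for granted.

\section{Definitions and Notation}\label{Sec:notation}

The norm and inner product of a real Hilbert space are written $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$, and $f\otimes g$ is the operator $h\mapsto\inner{g}{h}f$. We write $\tr$ for the trace and $\norm{\cdot}_\HS$ for the Hilbert--Schmidt norm. Thus $\norm{f\otimes g}_\HS=\norm{f}\norm{g}$, and $\norm{A}_\HS^2=\sum_{i,j}\inner{e_i}{Af_j}^2$ for any two orthonormal bases $(e_i)$ and $(f_j)$. All projections are orthogonal. The minimum and maximum of $a$ and $b$ are $a\wedge b$ and $a\vee b$. The symbols $\lesssim$ and $\asymp$ hide positive constants. The probability $\Pr$ refers jointly to the data, the subsample and any randomness used in computing leverage scores.

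\section{Kernel PCA and Nystr\"om Sampling}\label{Sec:setting}

We use the setting of \citet{Sterge-19}. Their further assumptions on ranks and on the simplicity of eigenvalues are not needed, and ties between eigenvalues may be broken in any way.

\begin{assumption}\label{assum}
The kernel $k$ is continuous and strictly positive definite on a separable topological space $\X$, its reproducing kernel Hilbert space $\Hk$ is separable, and $\kappa:=\sup_x k(x,x)$ is finite.
\end{assumption}

\subsection{Population and Empirical KPCA}

Put $k_x=k(\cdot,x)$. A probability measure $\mu$ on $\X$ has the covariance operator $S=\int k_x\otimes k_x\,d\mu(x)$, which is positive with $0<\tr S\le\kappa$. For bounded $A$ we have $\int\inner{k_x}{Ak_x}\,d\mu(x)=\tr(AS)$. Hence the \emph{reconstruction error} of a projection $P$ satisfies
\begin{equation}\label{eq:R}
R_\mu(P):=\int\norm{(I-P)k_x}^2\,d\mu(x)=\tr((I-P)S)=\norm{(I-P)S^{1/2}}_\HS^2 .
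\end{equation}
For a given $t>0$, define the leverage function and the effective dimension by
\[
q_S(x):=\inner{k_x}{(S+tI)^{-1}k_x}\le\frac{\kappa}{t},\qquad
\N_S(t):=\tr((S+tI)^{-1}S)=\int q_S\,d\mu,
\]
and let $\N_{S,\infty}(t):=\sup_x q_S(x)$.

The data $X_1,\dots,X_n$ are independent with law $\Pb$, and $\Pb_n$ is their empirical measure. We write $C,C_n$ for the covariance operators of $\Pb,\Pb_n$, and $R,\hat R$ for the corresponding reconstruction errors. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $C$, followed by zeros if there are finitely many. Population KPCA returns the projection $P^\ell(C)$ onto $\ell$ leading eigenfunctions of $C$, whose error is
\[
R_{C,\ell}:=R(P^\ell(C))=\sum_{i>\ell}\lambda_i .
\]
Empirical KPCA uses the eigenfunctions of $C_n$ instead.

\subsection{The Nystr\"om Approximation}

Given points $\tilde X_1,\dots,\tilde X_m$ taken from the data, let $P_m$ be the projection onto $\Hk_m=\operatorname{span}\{k_{\tilde X_1},\dots,k_{\tilde X_m}\}$. NY-KPCA returns the projection $P^\ell_m(C_n)$ onto $\ell$ leading eigenfunctions of $P_mC_nP_m$ in $\Hk_m$, or $P_m$ itself if $\ell\ge\dim\Hk_m$. The quantity to be bounded is
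\[
\Rnys:=R(P^\ell_m(C_n)).
\]
If the range of $P$ lies in $\Hk_m$, then $\hat R(P)=\tr C_n-\tr(PP_mC_nP_m)$. So, by the variational characterization of PCA, $P^\ell_m(C_n)$ minimizes $\hat R$ among projections of rank at most $\ell$ with range in $\Hk_m$.

In \emph{plain} subsampling, $m\le n$ indices are drawn uniformly without replacement, independently of the data. Unconditionally, $\tilde X_1,\dots,\tilde X_m$ are then independent with law $\Pb$.

\subsubsection{Sampling by Approximate Leverage Scores}

Let $\mathbf K=[k(X_i,X_j)]_{i,j}$. The leverage scores at level $t$ are $l_i(t)=[\mathbf K(\mathbf K+nt\mathbf I_n)^{-1}]_{ii}$. With $Zf=(f(X_i))_{i=1}^n$ we have $\mathbf K=ZZ^*$ and $nC_n=Z^*Z$, so $\mathbf K(\mathbf K+nt\mathbf I_n)^{-1}=\frac1nZ(C_n+tI)^{-1}Z^*$. Therefore
\begin{equation}\label{eq:scores}
l_i(t)=\frac1n\,q_{C_n}(X_i),\qquad\sum_{i=1}^nl_i(t)=\N_{C_n}(t).
\end{equation}

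\begin{definition}\label{def:als}
Let $T\ge1$. Numbers $\hat l_1(t),\dots,\hat l_n(t)$ are $T$-approximate leverage scores at level $t$ with confidence $\delta$ if, with probability at least $1-\delta$, we have $l_i(t)/T\le\hat l_i(t)\le Tl_i(t)$ for every $i$.
\end{definition}

In \emph{approximate leverage score} (ALS) subsampling at level $t$, given the data and the scores, $m$ indices are drawn independently with probabilities $\hat p_i=\hat l_i(t)/\sum_j\hat l_j(t)$.

\section{Subsample Size vs.~Reconstruction Error: Main Results}\label{Sec:results}

We first state the bound in the form that the proof produces (see Section~\ref{sec:main proof}).

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assum}, let $0<\delta<1$ and $\frac{7\kappa}{n}\log\frac4\delta\le t\le\lambda_1$. The inequalities
\begin{equation}\label{eq:main}
\Rnys\le\Big(\sqrt{R_{C,\ell}+6t\N_C(t)}+\sqrt{14t\N_C(t)}\Big)^2\le\N_C(t)\,(2\lambda_{\ell+1}+42t)
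\end{equation}
hold simultaneously for all $\ell\ge1$
\begin{itemize}
\item[(i)] with probability at least $1-2\delta$, for plain subsampling with $m\ge2\N_{C,\infty}(t)\log\frac{\kappa}{t\delta}$;
\item[(ii)] with probability at least $1-3\delta$, for ALS subsampling from $T$-approximate leverage scores at level $t$ with confidence $\delta$, with $m\ge6T^2\N_C(t)\log\frac{\kappa}{t\delta}$.
\end{itemize}
\end{theorem}

The original theorem is a special case, with its constants and probabilities unchanged. Only the hypotheses have to be compared (see Section~\ref{sec:original proof}).

\begin{corollary}[Theorem 4.1 of \citealp{Sterge-19}]\label{cor:original}
Under Assumption~\ref{assum}, let $0<\delta<1$. The bound
\[
\Rnys\le\N_C(t)\,(6\lambda_\ell+42t)
\]
holds
\begin{itemize}
\item[(i)] with probability at least $1-2\delta$ for plain subsampling, if $n>3$, $\frac{9\kappa}{n}\log\frac n\delta\le t\le\lambda_1$ and $m\ge(67\vee5\N_{C,\infty}(t))\log\frac{4\kappa}{t\delta}$;
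\item[(ii)] with probability at least $1-3\delta$ for ALS subsampling at the level
\[
t=\min\Big\{s\in\big[\tfrac{19\kappa}{n}\log\tfrac{2n}{\delta},\,\lambda_1\big]:\ 78T^2\N_C(s)\log\tfrac{8n}{\delta}\le m\Big\},
\]
if the scores are $T$-approximate with confidence $\delta$ at all levels $s\ge\frac{19\kappa}{n}\log\frac{2n}{\delta}$, $n\ge1655\kappa+223\kappa\log\frac{2\kappa}{\delta}$ and $m\ge334\log\frac{8n}{\delta}$.
\end{itemize}
\end{corollary}

The first inequality in \eqref{eq:main} compares NY-KPCA directly with the best projection of rank $\ell$, and the lower limit on $t$ contains no $\log n$. Both features sharpen the rates under eigenvalue decay (see Section~\ref{sec:rates proof}).

\begin{corollary}[Polynomial and exponential decay]\label{cor:rates}
Fix $k,\Pb,\delta,T$, and use ALS subsampling as in Theorem~\ref{thm:main} at the level $t=\frac{7\kappa}{n}\log\frac4\delta$. There is a constant $c$ such that the following hold for all large $n$, with probability at least $1-3\delta$.
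\begin{itemize}
\item[(i)] If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, $\ell\ge n^{1/\alpha}$ and $m\ge c\,n^{1/\alpha}\log n$, then $\Rnys\lesssim n^{-(1-1/\alpha)}$.
\item[(ii)] If $\lambda_i\asymp e^{-\tau i}$ with $\tau>0$, $\ell=\lceil\frac\theta\tau\log n\rceil$ with $0<\theta<1$, and $m\ge c(\log n)^2$, then $\Rnys\le(1+o(1))R_{C,\ell}\asymp n^{-\theta}$.
\end{itemize}
\end{corollary}

\begin{remark}
$(i)$ The corresponding rates in \citet{Sterge-19} are $(\log n/n)^{1-1/\alpha}$, with $m$ smaller by a factor $(\log n)^{1/\alpha}$, and $n^{-\theta}\log n$, with $m$ of the same order as here.

$(ii)$ We do not recover the operator norm estimates used in the original proof. They control the worst direction in $\Hk$. The reconstruction error is a trace, so it only requires control of a sum over directions, and this is why elementary tools suffice.
\end{remark}

\section{Proofs}\label{Sec:proofs}

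Throughout this section we abbreviate
\[
N=\N_C(t),\qquad D=\norm{C^{1/2}-C_n^{1/2}}_\HS .
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main proof}

We deduce the theorem from Lemmas~\ref{lem:root} and \ref{lem:span}, which are proved directly afterwards. By \eqref{eq:R} and the triangle inequality, every projection $P$ satisfies
\begin{equation}\label{eq:transfer}
\big|R(P)^{1/2}-\hat R(P)^{1/2}\big|\le D .
\end{equation}
Let $\Pi=P^\ell(C)$, and let $Q$ be the projection onto the range of $P_m\Pi$. For every $f\in\Hk$,
\[
\norm{f-Qf}^2\le\norm{f-P_m\Pi f}^2=\norm{f-P_mf}^2+\norm{P_m(f-\Pi f)}^2 .
\]
Taking $f=k_x$ and integrating gives
\begin{equation}\label{eq:split}
R(Q)\le R(P_m)+R(\Pi),\qquad\hat R(Q)\le\hat R(P_m)+\hat R(\Pi).
\end{equation}
Since $Q$ has rank at most $\ell$ and range in $\Hk_m$, we have $\hat R(P^\ell_m(C_n))\le\hat R(Q)$, and so $(\Rnys)^{1/2}\le D+\hat R(Q)^{1/2}$. Applying \eqref{eq:transfer} and \eqref{eq:split} in either order, we get
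\begin{align*}
\hat R(Q)^{1/2}&\le D+R(Q)^{1/2}\le D+\big(R(P_m)+R_{C,\ell}\big)^{1/2},\\
\hat R(Q)^{1/2}&\le\big(\hat R(P_m)+(D+R_{C,\ell}^{1/2})^2\big)^{1/2}\le D+\big(\hat R(P_m)+R_{C,\ell}\big)^{1/2}.
\end{align*}
Thus, for every sample, every subsample and every $\ell$,
\begin{equation}\label{eq:det}
(\Rnys)^{1/2}\le2D+(R_{C,\ell}+\rho)^{1/2},\qquad\text{where }\rho:=R(P_m)\wedge\hat R(P_m).
\end{equation}
By Lemma~\ref{lem:root}, with probability at least $1-\delta$ we have $2D\le\sqrt{14tN}$ and $\N_{C_n}(t)\le3N$. The first inequality in \eqref{eq:main} then follows by a union bound, once we show that $\rho\le6tN$.

\smallskip
$(i)$ Apply Lemma~\ref{lem:span} with $\mu=\nu=\Pb$ and $L=\N_{C,\infty}(t)$. It gives $R(P_m)\le2tN$ with probability at least $1-\delta$.

\smallskip
$(ii)$ Condition on the data and the scores. With probability at least $1-2\delta$, they satisfy the inequalities in both Lemma~\ref{lem:root} and Definition~\ref{def:als}. In that case \eqref{eq:scores} gives
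\[
\hat p_i\ge\frac{l_i(t)}{T^2\N_{C_n}(t)}\ge\frac{1}{3T^2N}\cdot\frac{q_{C_n}(X_i)}{n}.
\]
So Lemma~\ref{lem:span} applies with $\mu=\Pb_n$, with $\nu$ placing mass $\hat p_i$ at $X_i$, and with $L=3T^2N$. It gives $\hat R(P_m)\le2t\N_{C_n}(t)\le6tN$ with conditional probability at least $1-\delta$.

\smallskip
Finally, by $(a+b)^2\le2a^2+2b^2$, the middle term in \eqref{eq:main} is at most $2R_{C,\ell}+40tN$. The second inequality follows because
\[
R_{C,\ell}=\sum_{i>\ell}(\lambda_i+t)\frac{\lambda_i}{\lambda_i+t}\le(\lambda_{\ell+1}+t)N.\tag*{$\square$}
\]

\begin{lemma}\label{lem:root}
Let $0<\delta<1$ and $\frac{7\kappa}{n}\log\frac4\delta\le t\le\lambda_1$. With probability at least $1-\delta$,
\[
D^2\le\tfrac72\,tN\qquad\text{and}\qquad\N_{C_n}(t)\le3N .
\]
\end{lemma}

\begin{proof}
Choose orthonormal bases of $\Hk$ with $Ce_i=a_ie_i$ and $C_nf_j=b_jf_j$. The weights $w_{ij}=\inner{e_i}{f_j}^2$ sum to one along each row and each column. Computing in these bases, we find $D^2=\sum_{i,j}w_{ij}(\sqrt{a_i}-\sqrt{b_j})^2$ and
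\begin{align*}
U&:=\norm{(C+tI)^{-1/2}(C_n-C)}_\HS^2=\sum_{i,j}w_{ij}\frac{(a_i-b_j)^2}{a_i+t},\\
V&:=\frac1n\sum_{i=1}^nq_C(X_i)=\tr((C+tI)^{-1}C_n)=\sum_{i,j}w_{ij}\frac{b_j}{a_i+t}.
\end{align*}
For $a,b\ge0$ we have
\[
(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2+t(a+b)}{a+t},\qquad\frac{b}{b+t}\le\frac{a+b}{a+b+t}\le\frac{a+b}{a+t}.
\]
The first inequality comes from adding $a(\sqrt a-\sqrt b)^2\le(a-b)^2$ and $t(\sqrt a-\sqrt b)^2\le t(a+b)$. Summing against $w_{ij}$ yields
\begin{equation}\label{eq:reduce}
D^2\le U+t(N+V),\qquad\N_{C_n}(t)\le N+V .
\end{equation}

Now $\sqrt U$ and $\sqrt t\,|V-N|$ are the distances between the sample mean and the expectation of
\[
\xi=\big((C+tI)^{-1/2}k_X\big)\otimes k_X\qquad\text{and}\qquad\xi=\sqrt t\,q_C(X),\qquad X\sim\Pb,
\]
in the space of Hilbert--Schmidt operators and in $\mathbb R$, respectively. In both cases $\norm{\xi}^2\le\kappa\,q_C(X)$, so $\norm\xi\le M:=\kappa/\sqrt t$ and $\E\norm\xi^2\le\kappa N$. Take $r=\sqrt{tN/2}$. Since $t\le\lambda_1$, we have $N\ge\frac12$, hence $\sqrt{N/2}\le N$ and $Mr\le\kappa N$. By Bernstein's inequality (Proposition~\ref{prop:bernstein}), each distance exceeds $r$ with probability at most
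\[
2\exp\Big(-\frac{ntN/2}{2\kappa N+4\kappa N/3}\Big)=2\exp\Big(-\frac{3nt}{20\kappa}\Big)\le\frac\delta2 .
\]
If neither does, then $U\le tN/2$ and $V\le N+\sqrt{N/2}\le2N$. Substitute these into \eqref{eq:reduce}.
\end{proof}

\begin{lemma}\label{lem:span}
Let $\mu$ be a probability measure on $\X$ with covariance operator $S$, and let $0<t\le\kappa$ and $0<\delta<1$. Suppose that $\tilde X_1,\dots,\tilde X_m$ are independent with a common law $\nu$ satisfying $q_S\,d\mu\le L\,d\nu$. If $m\ge2L\log\frac{\kappa}{t\delta}$, then
\[
\Pr\{R_\mu(P_m)\le2t\N_S(t)\}\ge1-\delta .
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the projection onto the span of $k_{\tilde X_1},\dots,k_{\tilde X_j}$, with $P_0=0$, and put $r_j=R_\mu(P_j)$. Condition on the first $j$ points and write $\E_j$ for the conditional expectation. If the next point is $x$, the span gains the orthogonal direction $y=(I-P_j)k_x$. By \eqref{eq:R}, the error then drops by
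\[
\Delta(x)=\inner{y}{Sy}/\norm y^2\ge0,
\]
where $\Delta(x)=0$ if $y=0$. The Cauchy--Schwarz inequality gives $\norm y^4=\inner{y}{k_x}^2\le\inner{y}{(S+tI)y}\,q_S(x)$, and therefore
\begin{equation}\label{eq:step}
\norm{(I-P_j)k_x}^2\le(\Delta(x)+t)\,q_S(x).
\end{equation}
Integrating with respect to $\mu$, we obtain
\[
r_j\le L\int\Delta\,d\nu+t\N_S(t)=L\,(r_j-\E_jr_{j+1})+t\N_S(t).
\]
Hence $\E_jr_{j+1}\le(1-\frac1{2L})r_j$ whenever $r_j>2t\N_S(t)$.

Let $W_j=r_j$ if $r_j>2t\N_S(t)$, and $W_j=0$ otherwise. Since $r_j$ never increases, $W_j=0$ implies $W_{j+1}=0$. So $\E_jW_{j+1}\le e^{-1/(2L)}W_j$ in both cases. Moreover, $W_0\le\tr S\le(\kappa+t)\N_S(t)\le2\kappa\N_S(t)$. By Markov's inequality,
\[
\Pr\{r_m>2t\N_S(t)\}\le\frac{\E W_m}{2t\N_S(t)}\le\frac\kappa t\,e^{-m/(2L)}\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}\label{sec:original proof}

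Since $2\lambda_{\ell+1}\le6\lambda_\ell$, it is enough to check the hypotheses of Theorem~\ref{thm:main}.

$(i)$ As $n\ge4$, we have $t\ge\frac{7\kappa}{n}\log\frac4\delta$. The condition on $m$ is immediate.

$(ii)$ Here $\kappa\ge\lambda_1\ge t\ge\frac{19\kappa}{n}\log\frac{2n}{\delta}\ge\frac{2\kappa}{n}$, so $n\ge2$ and $\kappa/t\le n$. Hence $t\ge\frac{7\kappa}{n}\log\frac4\delta$ and $m\ge78T^2N\log\frac{8n}\delta\ge6T^2N\log\frac\kappa{t\delta}$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}\label{sec:rates proof}

We have $t\asymp1/n$, and $N\le j+t^{-1}\sum_{i>j}\lambda_i$ for every $j$. In case $(i)$, the choice $j=\lceil n^{1/\alpha}\rceil$ gives $N\lesssim n^{1/\alpha}$, so both $tN$ and $R_{C,\ell}$ are $\lesssim n^{-(1-1/\alpha)}$. In case $(ii)$, the choice $j=\lceil\frac1\tau\log n\rceil$ gives $N\lesssim\log n$, while $R_{C,\ell}\asymp n^{-\theta}$, so $tN=o(R_{C,\ell})$. In both cases Theorem~\ref{thm:main}$(ii)$ applies for large $c$ and $n$, and the first inequality in \eqref{eq:main} gives the claim.\qed

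\section{Conclusions}

The reconstruction error bound for NY-KPCA follows from a comparison of the square roots of two covariance operators and from the progress made in one Gram--Schmidt step. Neither requires operator concentration or eigenvalue perturbation theory. Inequality \eqref{eq:det} is deterministic, and Lemma~\ref{lem:root} does not involve the subsample. They therefore turn a bound on the empirical residual $\hat R(P_m)$ into a bound on the population error for any rule of selecting points, including adaptive ones. We have treated the uncentered covariance operator, as the original theorem does. It would be natural to try the same argument on the centered estimator and the $L^2(\Pb)$ error studied by \citet{Sterge-22}.

\appendix
\section{A Technical Result}

The following is the classical Bernstein inequality for vectors. The proof is that of \citet[Theorems 3.1--3.3]{Pinelis-94}, specialized to independent summands in a Hilbert space.

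\begin{proposition}\label{prop:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable real Hilbert space, with $\norm\xi\le M$ and $\E\norm\xi^2\le\sigma^2$, where $\sigma>0$. For every $r>0$,
\[
\Pr\Big\{\Big\lVert\frac1n\sum_{i=1}^n\xi_i-\E\xi\Big\rVert\ge r\Big\}\le2\exp\Big(-\frac{nr^2}{2\sigma^2+4Mr/3}\Big).
\]
\end{proposition}

\begin{proof}
For vectors $f$ and $v\ne0$, let $u(s)=\norm{f+sv}$ and $g=\cosh u$. The function $g$ is smooth, being a power series in $u^2$. Away from the one possible zero of $u$, we have $u''\ge0$ and $(u')^2+uu''=\norm v^2$. Since $\sinh u\le u\cosh u$, it follows that for $s\ge0$,
\[
g''=(u')^2\cosh u+u''\sinh u\le\norm v^2g\le\norm v^2e^{s\norm v}g(0).
\]
Integrating twice gives an inequality that is also valid for $v=0$:
\[
\cosh\norm{f+v}\le g'(0)+(e^{\norm v}-\norm v)\cosh\norm f ,
\]
where $g'(0)$ is linear in $v$.

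Put $\eta=r/(\sigma^2+2Mr/3)$ and $v_j=\eta(\xi_j-\E\xi)$. Then $\norm{v_j}\le2\eta M<3$ and $\E\norm{v_j}^2\le\eta^2\sigma^2$. The bound $e^z-z\le1+\frac{z^2}{2(1-z/3)}$ for $0\le z<3$ yields
\[
\E\big(e^{\norm{v_j}}-\norm{v_j}\big)\le1+\frac{\eta^2\sigma^2}{2(1-2\eta M/3)}=1+\frac{\eta r}2 .
\]
Take $f=v_1+\dots+v_{j-1}$ and $v=v_j$. The linear term has mean zero by independence, so induction gives $\E\cosh\norm{v_1+\dots+v_n}\le e^{n\eta r/2}$. By Markov's inequality and $\cosh z\ge e^z/2$, the probability in question is at most $2e^{-n\eta r/2}$, as claimed.
\end{proof}

\end{document}
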